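# Minimax Online Hedging under a Drawdown Limit with the High-Water Aggregating Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

A market maker who merges hedging strategies wants both the profit of the best of them and a small maximum drawdown. We determine how much of both can be guaranteed in prediction with expert advice. We assume that one-step gains are concave in the decision and lie in $[-1,1]$, and that a full hedge with zero gain is always available. We introduce the High-Water Aggregating Algorithm (HWAA), which uses no leverage and whose drawdown never exceeds a chosen limit $\Delta$. Suppose that one of $N$ experts earns $G$ with maximum drawdown $D$. When tuned to $G$ and $D$, the HWAA earns what could be guaranteed by knowing that expert in advance, less an explicit regret that does not depend on the number of steps. In the linear experts game with integer $G$ and $D$, this regret is minimax up to an absolute constant factor for every $N\ge2$. The factor tends to 1 as $N\to\infty$, uniformly in $G$, $D$ and $\Delta$. A version that knows neither $G$ nor $D$ asymptotically attains the Calmar ratio of every expert for which $D\to\infty$ and $G/D$ grows faster than $\ln\ln D$. Under a drawdown limit the iterated logarithm is necessary. Without the full hedge, no constant fraction of the best Calmar ratio can be guaranteed.

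**Keywords:** Prediction with Expert Advice, Online Learning, Drawdown, Calmar Ratio, Minimax Regret, Risk Management, Hedging

## 1. Introduction

A hedging strategy is usually judged by two numbers. One is its cumulative profit and loss (PnL). The other is its *maximum drawdown*, the largest fall of the PnL from an earlier peak, which we take to be non-negative. Their quotient is the *Calmar ratio* (Young, 1991):

$$\mathrm{MDD}_T=\max_{0\le u\le t\le T}(\mathrm{PnL}_u-\mathrm{PnL}_t),\qquad \mathrm{Calmar}_T=\frac{\mathrm{PnL}_T}{\mathrm{MDD}_T}.$$

A positive profit with no drawdown has ratio $+\infty$.

Al-baghdadi et al. (2022) merge a pool of hedging models with the Weak Aggregating Algorithm, or WAA (Cesa-Bianchi and Lugosi, 2006; Kalnishkan and Vyugin, 2008), and assess the outcome by these quantities. On their currency data, discounting and a penalty on losses can improve the Calmar ratio considerably. Their theorems, however, bound cumulative and discounted loss. They leave open whether a learner can be guaranteed to do as well as the best expert in profit and drawdown together.

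Existing regret bounds do not settle this. Even-Dar et al. (2006) prove that no-regret learning fails for the Sharpe ratio and the mean-variance criterion. Even-Dar et al. (2008) and Kapralov and Panigrahy (2011) combine small regret with an essentially constant loss relative to a fixed strategy, but that loss is measured from the start of play. Bounds that hold on every interval (Daniely et al., 2015) do control the fall from a peak, but only by a quantity that grows like $\sqrt T$. The bounds of Cesa-Bianchi et al. (2007) for signed gains involve sums of absolute or squared gains. These sums can grow without limit while an expert's profit and drawdown stay bounded.

In mathematical finance, investment under a drawdown constraint was studied by Grossman and Zhou (1993) and Cvitanić and Karatzas (1995). Cherny and Obłój (2013) and Kardaras et al. (2017) find long-run optimal strategies in general semimartingale models. They use the Azéma–Yor transformation (Azéma and Yor, 1979; Carraro et al., 2012), a pathwise bijection between constrained and unconstrained wealth processes with continuous running maxima. In discrete time, Hsieh and Barmish (2017) characterise the policies that respect a drawdown limit on all paths; see also Hsieh (2026). To our knowledge, this literature contains no minimax regret bounds against a pool of strategies.

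In this paper we assume concave gains in $[-1,1]$ and a costless full hedge, and we require the learner's drawdown never to exceed $\Delta$. Suppose that some expert earns $G$ with maximum drawdown $D$. Our main result is that the profit which can be guaranteed with $N$ experts is described by

$$\sup_{0<\theta\le1/(D+1)}\ \bigl(G\ln(1+\theta)-\ln N\bigr)^+\,\min\Bigl\{\frac1\theta-D,\ \frac{\Delta}{\theta(D+1)}\Bigr\}.$$

The tuned HWAA achieves this value with $1+\ln N$ in place of $\ln N$ (Corollary 4). In the linear game with integer $G$ and $D$, the resulting regret is optimal up to a constant factor, which tends to 1 as $N\to\infty$ (Theorem 8).

We also remove the need to know $G$ and $D$ (Theorem 5). Put $C=G/(D+1)$. With $\Delta\le1$, the learner's Calmar ratio is at least

$$C-2\sqrt{C\Lambda}-1,\qquad\text{where }\Lambda=\ln N+O\bigl(\ln(C+2)+\ln\ln(D+3)\bigr),$$

whenever this bound is positive. This holds at all times and for all experts with $G>0$ (Corollary 6). Propositions 9 and 10 show that the iterated logarithm and the full hedge are both needed.

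## 2. Hedging Model

In the model of Al-baghdadi et al. (2022), client trades produce a PnL of $P_t$ on trial $t$. The market maker picks a hedge fraction $\gamma_t\in[-1,0]$ beforehand and nets $(1+\gamma_t)P_t$. Each expert is a rule that proposes such a fraction.

We use three features of this model. The gain is concave in the decision. The gain on one trial is assumed to have a known bound, which we take as the unit of money. Finally, the full hedge $\gamma=-1$ has gain zero. We do not model transaction costs.

A toy example shows that exponential weighting does not inherit small drawdowns from its experts.

**Example 1** Let $P_t$ alternate between $+1$ and $-1$. One expert always hedges fully and the other never hedges, so neither has a drawdown above 1. Run the WAA with equal initial weights, the negated gain as the loss, and learning rates $\eta_t=c/\sqrt t$. The unhedged expert has weight $1/2$ before each rise and $1/(1+e^{-\eta_t})$ before each fall. The learner's drawdown therefore grows like $\sqrt T$.

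With a constant rate $\eta$ and a constant discounting factor $\alpha\in(0,1)$, that weight is at most $1/2$ before a rise and at least $1/(1+e^{-\eta\alpha/2})$ before a fall. The drawdown then grows linearly.

The learner loses because it reacts to movements that are later reversed. Our algorithm raises an expert's weight only when that expert's PnL reaches a new high.

## 3. High-Water Aggregating Algorithm

This section sets up the framework, presents the algorithm and its guarantee, and then treats unknown parameters and the Calmar ratio.

### 3.1. Prediction with Expert Advice under a Drawdown Limit

Let $\Gamma$ be a bounded convex subset of a Euclidean space, with a distinguished element $\gamma^0$, the *full hedge*. A learner $\mathcal L$ and a finite or countable pool of experts $\mathcal E_1,\mathcal E_2,\ldots$ follow Protocol 1.

---

**Protocol 1** Hedging with Expert Advice

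**for** $t=1,2,\ldots$ **do**

1. each expert $\mathcal E_n$ announces $\gamma_t^n\in\Gamma$
2. the learner announces $\gamma_t\in\Gamma$
3. nature announces a concave function $f_t:\Gamma\to[-1,1]$ with $f_t(\gamma^0)=0$
4. expert $\mathcal E_n$ gains $g_t^n=f_t(\gamma_t^n)$ and the learner gains $g_t=f_t(\gamma_t)$

**end**

---

The PnL, high-water mark, drawdown and maximum drawdown of $\mathcal E_n$ are

$$G_t^n=\sum_{u=1}^tg_u^n,\qquad M_t^n=\max_{0\le u\le t}G_u^n,\qquad d_t^n=M_t^n-G_t^n,\qquad D_t^n=\max_{0\le u\le t}d_u^n.$$

For the learner we write $\mathrm{PnL}_t(\mathcal L)$, $d_t$ and $\mathrm{MDD}_t(\mathcal L)$. Fix a limit $\Delta>0$. A learner is *$\Delta$-safe* if $\mathrm{MDD}_T(\mathcal L)\le\Delta$ for all $T$, whatever the experts and nature do.

A learner who knows which expert will earn $G$ with maximum drawdown $D$ can give it the weight

$$\lambda=\min\Bigl\{1,\frac{\Delta}{D+1}\Bigr\}$$

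and hedge fully if its drawdown ever exceeds $D$. This learner is $\Delta$-safe and earns $\lambda G$. The extra unit in the denominator covers the step on which the expert might fail. Theorem 8 shows that $\lambda G$ cannot be improved in general, so we measure regret from it.

For $G,D,\Lambda\ge0$ and $0<\theta\le1/(D+1)$, define

$$\rho(D,\theta)=\theta\max\Bigl\{\frac1{1-\theta D},\frac{D+1}{\Delta}\Bigr\},$$

$$F(G,D,\Lambda)=\sup_{0<\theta\le1/(D+1)}\frac{(G\ln(1+\theta)-\Lambda)^+}{\rho(D,\theta)},\qquad R(G,D,\Lambda)=\lambda G-F(G,D,\Lambda).\tag{1}$$

**Lemma 2** *The function $R=R(G,D,\Lambda)$ has the following properties.*

*(a) It is concave and non-decreasing in $\Lambda$, and it vanishes at $\Lambda=0$.*

*(b) $R\le2\lambda\sqrt{(D+1)G\Lambda}$.*

*(c) If $2\Delta\le D+1$, then $R\le\lambda\bigl(\sqrt{2G\Lambda}+2(D+1)\Lambda\bigr)$.*

*(d) Let $G\to\infty$ with $D$, $\Delta$ and $\Lambda>0$ fixed. Then $R\sim\sqrt{2(2D+1)G\Lambda}$ if $\Delta\ge D+1$, and $R\sim\lambda\sqrt{2G\Lambda}$ if $\Delta<D+1$.*

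This lemma and the two theorems of this section are proved in Appendix A.

### 3.2. High-Water Aggregating Algorithm

The algorithm keeps a finite or countable set of *accounts*. Account $i$ follows an expert $n_i$ and is closed for good once that expert's drawdown exceeds a tolerance $D_i$.

---

**Algorithm 1** High-Water Aggregating Algorithm

**Parameters:** Limit $\Delta$. For each account $i$, an expert $n_i$, a tolerance $D_i\ge0$, a rate $\theta_i\in(0,1/(D_i+1)]$ and a share $a_i>0$. With $\rho_i=\rho(D_i,\theta_i)$, we require $\sum_ia_i\le1$ and $\Phi=\sum_ia_i/\rho_i<\infty$.

let $w_{i,0}=a_i\theta_i/\rho_i$

**for** $t=1,2,\ldots$ **do**

1. output $\gamma_t=\sum_iw_{i,t-1}\gamma_t^{n_i}+\bigl(1-\sum_iw_{i,t-1}\bigr)\gamma^0$
2. read the experts' gains
3. let $v_i=w_{i,t-1}\bigl(1+\theta_i(M_t^{n_i}-M_{t-1}^{n_i})\bigr)$ if $d_t^{n_i}\le D_i$, and $v_i=0$ otherwise
4. find the least $\mu_t\ge0$ with $\sum_i\rho_iv_ie^{-\rho_i\mu_t}(1/\theta_i-d_t^{n_i})\le1$
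5. update $w_{i,t}=v_ie^{-\rho_i\mu_t}$

**end**

---

Three ingredients come from earlier work. Step 3 is the Prod update of Cesa-Bianchi et al. (2007), applied here to the high-water mark. The quantity $w_{i,t}(1/\theta_i-d_t^{n_i})$ is a discrete analogue of an Azéma–Yor process. Normalising by a common shift at individual rates is a device from multi-scale learning (Bubeck et al., 2019; Chen et al., 2021). Our rates $\rho_i$ are chosen so that the single condition in step 4 enforces both the drawdown limit and the absence of leverage.

**Theorem 3** *Algorithm 1 is well defined, satisfies $\sum_iw_{i,t}\le1$ for all $t$, and is $\Delta$-safe. For every $T$ and every account $i$ with $D_T^{n_i}\le D_i$,*

$$\mathrm{PnL}_T(\mathcal L)\ge\frac{M_T^{n_i}\ln(1+\theta_i)-\ln(1/a_i)}{\rho_i}-\Phi.\tag{2}$$

**Corollary 4** *Let there be $N$ experts, and let $G,D\ge0$ be given in advance. There is a $\Delta$-safe learner such that*

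$$\mathrm{PnL}_T(\mathcal L)\ge F(G,D,1+\ln N)$$

*at every time $T$ at which some expert has $G_T^n\ge G$ and $D_T^n\le D$.*

Indeed, if the right-hand side is zero, the learner always hedges fully. Otherwise it opens one account per expert, with tolerance $D$, share $1/N$ and the rate $\theta$ that attains the supremum in (1). Then $\Phi=1/\rho(D,\theta)$, and (2) gives the claim. Each step requires $N$ updates and the solution of one monotone scalar equation.

### 3.3. Unknown Profit and Drawdown

Give the experts prior weights $q_n>0$ with $\sum_nq_n\le1$. Open an account $i=(n,j,k,l,m)$ for every expert $n$ and all integers $j\ge0$, $k\ge1$ and $1\le l,m\le k$, with

$$D_i+1=e^{j+m/k},\qquad\theta_i=\frac{l}{k(D_i+1)},\qquad a_i=\frac{q_n}{(j+1)(j+2)k^4(k+1)}.\tag{3}$$

**Theorem 5** *The HWAA with the accounts (3) is $\Delta$-safe. For any $T$ and any expert with $G_T^n>0$, put $G=G_T^n$, $D=D_T^n$, $C=G/(D+1)$ and*

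$$\Lambda=\ln\frac1{q_n}+5\ln(C+2)+2\ln\bigl(2+\ln(D+1)\bigr)+2.\tag{4}$$

*Then*

$$\mathrm{PnL}_T(\mathcal L)\ge F(G,D,\Lambda)-\Delta.$$

For example, by Lemma 2(b) the learner earns at least $G-2\sqrt{(D+1)G\Lambda}-\Delta$ against every expert with $D+1\le\Delta$, however long that expert takes to earn $G$.

Up to time $T$, the proof uses only accounts with $k\le T$ and $j\le\ln(T+1)$. For a finite pool and a given horizon, polynomially many accounts therefore suffice.

### 3.4. HWAA for the Calmar Ratio

**Corollary 6** *In the setting of Theorem 5, if $\Delta\le D+1$, then*

$$\frac{\mathrm{PnL}_T(\mathcal L)}{\Delta}\ge C-2\sqrt{C\Lambda}-1.$$

*If $2\Delta\le D+1$, then also*

$$\frac{\mathrm{PnL}_T(\mathcal L)}{\Delta}\ge C-\sqrt{\frac{2C\Lambda}{D+1}}-2\Lambda-1.$$

*Each right-hand side, when positive, is a lower bound on $\mathrm{Calmar}_T(\mathcal L)$. In particular, for any $\Delta>0$,*

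$$\liminf_{T\to\infty}\frac{\mathrm{Calmar}_T(\mathcal L)}{\mathrm{Calmar}_T(\mathcal E_n)}\ge1$$

*for every expert with $D_T^n\to\infty$ and $\mathrm{Calmar}_T(\mathcal E_n)/\ln\ln D_T^n\to\infty$.*

The two inequalities follow from Lemma 2(b) and (c) with $\lambda=\Delta/(D+1)$. They bound the Calmar ratio because $\mathrm{MDD}_T(\mathcal L)\le\Delta$. Under the hypotheses of the last claim, $\Lambda=o(C)$ and $C/\mathrm{Calmar}_T(\mathcal E_n)\to1$.

The second inequality is strongest when a single step is small compared with the expert's drawdown. If $C\le D+1$, it puts the learner within $O(\Lambda)$ of $C$, so the regret is logarithmic.

**Remark 7** *A fixed combination of positions can have a much smaller drawdown than any one of them. When gains are linear, the learner can also compete with all fixed convex combinations of $N$ experts and the full hedge. For each $m\ge1$, include every combination whose weights are multiples of $1/m$, with prior weight $1/(m(m+1)^{N+1})$. Rounding the experts' weights down with $m=NT^2$ changes the gain on any interval by at most $1/T$, and hence changes $C$ by at most 2. Corollary 6 applies to the rounded combination with $\Lambda=O(N\ln(2NT))$.*

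## 4. Lower Bounds

The lower bounds concern the *linear game*, a special case of Protocol 1. Here $\Gamma=\{x\in[0,1]^N:\sum_nx_n\le1\}$ and $\gamma^0=0$. Expert $\mathcal E_n$ always plays the $n$th unit vector, and $f_t(x)=\sum_nx_ng_t^n$ with arbitrary $g_t^n\in[-1,1]$. A learner is a map from past gain vectors to $\Gamma$. We do not claim that the bounds are sharp for $N\ge2$ in the narrower model of Section 2, where all experts hedge the same position. The proofs are in Appendix B.

### 4.1. Minimax Regret

The best profit that can be guaranteed is

$$V_N(G,D)=\sup_{\mathcal L}\ \inf\ \mathrm{PnL}_T(\mathcal L).$$

The supremum is over $\Delta$-safe learners, which may know $G$ and $D$. The infimum is over all $T$ and all gain sequences of length $T$ on which some expert has $G_T^n\ge G$ and $D_T^n\le D$.

**Theorem 8** *There are absolute constants $c_1,c_2>0$ such that the following holds for all integers $G\ge1$ and $D\ge0$ and all $\Delta>0$. With one expert, $V_1(G,D)=\lambda G$. For every $N\ge2$,*

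$$\max\Bigl\{c_1,\ 1-\frac{c_2}{\sqrt{\ln N}}\Bigr\}\ \le\ \frac{\lambda G-V_N(G,D)}{R(G,D,\ln N)}\ \le\ 1+\frac1{\ln N}.$$

The proof matches each part of (1) with a tactic of nature.

- Fair coin tosses eliminate experts and give the learner nothing on average. This accounts for the restriction $\theta\le1/(D+1)$.
- Common falls of all experts force a safe learner to reduce its position before any profit arrives. This accounts for the term $(D+1)/\Delta$.
- Giving profit to experts at the bottom of their drawdowns exploits the absence of leverage. This accounts for the term $1/(1-\theta D)$.

### 4.2. The Iterated Logarithm and the Full Hedge

**Proposition 9** *Let $N=1$. For every $\Delta$-safe learner there is an infinite sequence of gains on which the learner's PnL is bounded, $D_T^1\to\infty$, and $G_T^1/(D_T^1+1)\ge\ln\ln(D_T^1+1)$ for infinitely many $T$.*

Consequently the third term of (4) cannot be replaced by one of order $o(\ln\ln D)$. Otherwise Corollary 6 would make the learner's PnL unbounded on this sequence.

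**Proposition 10** *Let $N=2$, and take any learner, safe or not, whose weights always sum to 1. For every integer $k\ge2$ there are finite sequences on which some expert has $D_T^n\le k^2$ and an arbitrarily large ratio $C=G_T^n/(D_T^n+1)$, while $\mathrm{Calmar}_T(\mathcal L)\le2C/k$.*

## 5. Conclusion

With bounded concave gains and a costless full hedge, a learner can respect a hard drawdown limit and still compete with the best expert, at a regret that does not depend on time. In the linear game, (1) gives the order of the minimax regret for every pool size and its exact leading constant for large pools. The same algorithm competes with the experts' Calmar ratios.

We have not determined the exact price of not knowing $G$ and $D$; the term $5\ln(C+2)$ in (4) is unlikely to be optimal. Transaction costs and an empirical comparison with the discounted WAA are also left for future work.

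## Appendix A. Proofs of the Guarantees

In both appendices we write $s=D+1$ and $\kappa=\Delta/s$. Thus $\lambda=\min\{1,\kappa\}$ and

$$\frac{\lambda(1-\theta D)}{\theta}\le\frac1{\rho(D,\theta)}=\frac{\min\{1-\theta D,\kappa\}}{\theta}\le\frac\lambda\theta.\tag{5}$$

We also use $\theta-\theta^2/2\le\ln(1+\theta)\le\theta-\theta^2/4$ for $\theta\in[0,1]$.

**Proof** [of Lemma 2]

(a) The function $F$ is a supremum of convex non-increasing functions of $\Lambda$. By (5), $\ln(1+\theta)/\rho(D,\theta)$ is at most $\lambda$ and tends to $\lambda$ as $\theta\to0$. Hence $F(G,D,0)=\lambda G$. From now on we may assume $G,\Lambda>0$.

(b) If $G\le s\Lambda$, use $R\le\lambda G$. Otherwise $\theta=\sqrt{\Lambda/(sG)}$ is admissible, and (5) gives

$$F\ge\lambda(1-\theta D)\Bigl(G-\frac{G\theta}2-\frac\Lambda\theta\Bigr)\ge\lambda\Bigl(G-\theta sG-\frac\Lambda\theta\Bigr)=\lambda G-2\lambda\sqrt{sG\Lambda}.$$

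(c) If $\theta$ is admissible and $1-\theta D\ge\kappa$, then $1/\rho=\lambda/\theta$, and so

$$R\le\lambda\bigl(G\theta/2+\Lambda/\theta\bigr).\tag{6}$$

For $\kappa\le1/2$, take $\theta=\min\{\sqrt{2\Lambda/G},1/(2s)\}$.

(d) For large $G$, $R$ is the minimum over $\theta$ of $G(\lambda-\ln(1+\theta)/\rho)+\Lambda/\rho$. The coefficient of $G$ is at least $\lambda\theta/4$, so by (b) the minimiser tends to 0. As $\theta\to0$, we have $1/\rho\sim\lambda/\theta$, and the coefficient of $G$ is asymptotic to $\lambda\beta\theta$. Here $\beta=D+1/2$ if $\kappa\ge1$, and $\beta=1/2$ if $\kappa<1$. Hence $R\sim2\lambda\sqrt{\beta G\Lambda}$. ■

**Proof** [of Theorem 3]

Put $s_i=D_i+1$ and

$$K_{i,t}=w_{i,t}(1/\theta_i-d_t^{n_i}),\qquad U_{i,t}=w_{i,t}(s_i-d_t^{n_i}).$$

The quantity $U_{i,t}$ bounds what the account's present position can lose before the account is closed. If $w_{i,t}>0$, then $d=d_t^{n_i}\le D_i$. Using $\theta_is_i\le1$, we obtain

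$$\rho_i(1/\theta_i-d)\ge\rho_i\frac{1-\theta_iD_i}{\theta_i}\ge1,\qquad\Delta\rho_i(1/\theta_i-d)\ge s_i(1-\theta_id)\ge s_i-d.$$

Therefore

$$0\le w_{i,t}\le\rho_iK_{i,t},\qquad0\le U_{i,t}\le\Delta\rho_iK_{i,t}.\tag{7}$$

We prove the following three inequalities by induction on $t$:

$$\sum_i\rho_iK_{i,t}\le1,\tag{8}$$

$$\sum_iU_{i,t}\le\Delta-d_t,\tag{9}$$

$$\sum_iK_{i,t}+\sum_{u=1}^t\mu_u\le\Phi+\mathrm{PnL}_t(\mathcal L).\tag{10}$$

They hold at $t=0$, by (7) and $K_{i,0}=a_i/\rho_i$. Suppose they hold at $t-1$. By (7) and (8), the weights sum to at most 1. Hence $\gamma_t\in\Gamma$, and Jensen's inequality gives $g_t\ge\sum_iw_{i,t-1}g_t^{n_i}$.

Consider an account with $w=w_{i,t-1}>0$. Let $d$ and $d'$ be its expert's drawdowns at $t-1$ and $t$. Let $g$ be that expert's gain and $\delta$ the rise of its high-water mark. Then $g=\delta+d-d'$ and $\delta d'=0$. For $c\in\{s_i,1/\theta_i\}$ we have $\theta_ic\le1$, so

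$$(1+\theta_i\delta)(c-d')=c-d'+\theta_ic\delta\le c-d+g.$$

Moreover, $c-d+g\ge s_i-D_i-1=0$. Whether or not the account is closed at this step, it follows that

$$0\le v_i(c-d')\le w(c-d)+wg.$$

Write $K_i'=v_i(1/\theta_i-d_t^{n_i})$ and $U_i'=v_i(s_i-d_t^{n_i})$. Summing over the accounts gives

$$\sum_iK_i'\le\sum_iK_{i,t-1}+g_t,\qquad\sum_iU_i'\le\Delta-d_{t-1}+g_t.\tag{11}$$

Since $1/\theta_i-d\ge1$, we also have $K_i'\le2K_{i,t-1}$. The function $H(\mu)=\sum_i\rho_iK_i'e^{-\rho_i\mu}$ is therefore finite and continuous on $[0,\infty)$, and it tends to 0. Thus $\mu_t$ exists and (8) holds at $t$.

By (7) and (8), $\sum_iU_{i,t}\le\Delta$. By (11) and $U_{i,t}\le U_i'$, the same sum is at most $\Delta-d_{t-1}+g_t$. Since $d_t=\max\{0,d_{t-1}-g_t\}$, this proves (9).

Since $H>1$ on $[0,\mu_t)$,

$$\sum_iK_i'-\sum_iK_{i,t}=\int_0^{\mu_t}H(\mu)\,d\mu\ge\mu_t.$$

Together with (11), this proves (10) and completes the induction. Safety follows from (9).

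Finally, let $D_T^{n_i}\le D_i$, so that account $i$ is open at time $T$. Let $u\in\{0,\ldots,T\}$ be the last time with $d_u^{n_i}=0$. Then $M_u^{n_i}=M_T^{n_i}$. The rises $\delta_t$ of the high-water mark lie in $[0,1]$, so $1+\theta_i\delta_t\ge(1+\theta_i)^{\delta_t}$. By (8),

$$1\ge\rho_iK_{i,u}=a_i\prod_{t=1}^u(1+\theta_i\delta_t)e^{-\rho_i\mu_t}\ge a_i(1+\theta_i)^{M_T^{n_i}}\exp\Bigl(-\rho_i\sum_{t=1}^T\mu_t\Bigr).$$

Taking logarithms and applying (10) gives (2). ■

**Proof** [of Theorem 5]

For the accounts (3) we have $\sum_ika_i=\sum_nq_n\le1$ and $\rho_i\ge1/(k\Delta)$. Hence $\sum_ia_i\le1$ and $\Phi\le\Delta$, and Theorem 3 applies.

Safety gives $\mathrm{PnL}_T(\mathcal L)\ge-\Delta$. It therefore suffices to consider $\theta\in(0,1/s]$ with $G\ln(1+\theta)>\Lambda$. Put $\eta=\theta s\le1$, so that $C\eta>2$. Choose the account with expert $n$ and

$$k=\lceil C\rceil,\qquad l=\lfloor k\eta\rfloor,\qquad j=\lfloor\ln s\rfloor,\qquad m=\lfloor k(\ln s-j)\rfloor+1.$$

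Then $1\le l,m\le k$ and $s\le s_i\le se^{1/k}$. In terms of $s$ and $\eta$,

$$\rho(D,\theta)=\max\Bigl\{\frac1{1+s(1/\eta-1)},\frac\eta\Delta\Bigr\}.$$

This is non-decreasing in $\eta$ and non-increasing in $s$, so $\rho_i\le\rho(D,\theta)$. Also $\theta_i\le\theta$, and

$$G\ln\frac{1+\theta}{1+\theta_i}\le G(\theta-\theta_i)\le C\Bigl(\eta-\bigl(\eta-\tfrac1k\bigr)\bigl(1-\tfrac1k\bigr)\Bigr)\le\frac{2C}k\le2.$$

Lastly, $\ln(1/a_i)\le\Lambda-2$. Since $M_T^n\ge G$, inequality (2) yields

$$\mathrm{PnL}_T(\mathcal L)\ge\frac{G\ln(1+\theta)-\Lambda}{\rho(D,\theta)}-\Delta.$$

Take the supremum over $\theta$. ■

## Appendix B. Proofs of the Lower Bounds

Nature uses three moves. A *gift* gives one expert the gain $1$ and all others $0$. A *fair step* gives one expert the gain $\pm1$, with equal probabilities, and all others $0$. The third move, a *squeeze*, is the sequence of steps provided by the next lemma.

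**Lemma 11** *Let the learner be $\Delta$-safe, let $D\ge0$ be an integer, and let $\epsilon>0$. After any history, nature can play a bounded number of steps, each giving all experts the same gain $\pm1$, such that:*

- *the experts' cumulative gain over these steps stays in $[-D,0]$ and ends at $0$;*
- *the learner's total gain over these steps is at most $0$;*
- *the weights of the learner's next decision sum to at most $(1+\epsilon)\lambda$.*

**Proof** If $\kappa\ge1$, no steps are needed. Otherwise fix numbers $\kappa=\kappa_D<\cdots<\kappa_0\le(1+\epsilon)\kappa$. Call the experts' cumulative loss since the start of the squeeze the *depth*. At depth $j$, let $z$ be the learner's total weight. If $z>\kappa_j$, nature plays $-1$. If $z\le\kappa_j$, nature plays $+1$ when $j>0$ and stops when $j=0$.

Match each step from depth $j+1$ to $j$ with the latest preceding step from $j$ to $j+1$. The learner loses more than $\kappa_j-\kappa_{j+1}$ on such a pair, and more than $\kappa$ on each unmatched fall. At depth $D$ its drawdown is thus at least $\kappa D$. Safety against one further fall forces $z\le\Delta-\kappa D=\kappa_D$, so the depth never exceeds $D$. The learner cannot lose more than $\Delta$, so the number of pairs is bounded and the procedure stops. ■

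Suppose an expert is at its high-water mark and has maximum drawdown at most $D$. We *complete* it by repeating a squeeze followed by a gift to that expert, until its PnL is at least $G$. Its maximum drawdown stays at most $D$, and the learner gains at most $(1+\epsilon)\lambda$ per gift.

**Proof** [of Theorem 8]

Completing a single expert and letting $\epsilon\to0$ gives $V_1\le\lambda G$. Section 3.1 gives the reverse inequality. For $N\ge2$, the upper bound on the regret follows from Corollary 4 and Lemma 2(a).

For the lower bound, fix a $\Delta$-safe learner. We construct random plays of finite expected length. Each ends with some expert having PnL at least $G$ and maximum drawdown at most $D$. Some outcome gives the learner no more than its expected PnL, so it suffices to bound this expectation. By optional stopping, fair steps contribute nothing to it.

In Steps 1–4, let $\ell=\ln N$ exceed a sufficiently large absolute constant, and put

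$$\Lambda=\ell-9\sqrt\ell\ge\ell/2,\qquad y=F(G,D,\Lambda),\qquad R=\lambda G-y.$$

We will show, with an absolute implied constant, that

$$V_N(G,D)\le y+O(R/\sqrt\ell).\tag{12}$$

Lemma 2(a) gives $R\ge(\Lambda/\ell)R(G,D,\ell)$. Hence (12) implies the lower bound $1-c_2/\sqrt{\ln N}$ for large $N$. We assume $y>0$ until the end of Step 4.

*Step 1: dividing the profit among three phases.* Let $\theta$ attain the supremum in (1), and write $\rho=\rho(D,\theta)$ and $b=\ln(1+\theta)$. By (5),

$$R\ge\lambda G-\frac\lambda\theta(Gb-\Lambda)\ge\lambda\Bigl(\frac{G\theta}4+\frac\Lambda\theta\Bigr).$$

Consequently

$$\lambda\le R/\Lambda,\qquad1/\rho\le R/\Lambda,\qquad\lambda\sqrt G\le R.\tag{13}$$

Define $\rho_2(u)=u/\kappa$ and $\rho_3(u)=u/(1-uD)$, where the subscripts refer to the phases below. Call $j\in\{2,3\}$ *active* if $\rho_j(\theta)=\rho$. The function

$$u\mapsto G\ln(1+u)-y\max\{\rho_2(u),\rho_3(u)\}$$

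is at most $\Lambda$ on $(0,1/s]$, with equality at $\theta$. Its left derivative at $\theta$ is thus non-negative, so $G/(1+\theta)\ge y\rho_j'(\theta)$ for some active $j$. If $\theta<1/s$, its right derivative is non-positive, so the reverse inequality also holds for some active $j$.

Let $m_j=1/((1+\theta)\rho_j'(\theta))$, that is,

$$m_2=\frac\kappa{1+\theta},\qquad m_3=\frac{(1-\theta D)^2}{1+\theta}.$$

By the derivative inequalities, there are non-negative numbers $y_2,y_3,k_1,k_2,k_3$ with

$$y=y_2+y_3,\qquad G=k_1+k_2+k_3,\qquad y_j=k_jm_j\quad(j=2,3).$$

They can be chosen so that $y_j>0$ only for active $j$, and $k_1>0$ only if $\theta=1/s$. Let $J=\{j\in\{2,3\}:y_j>0\}$.

If $2\in J$, then $\kappa\le1-\theta D$, so $\lambda=\kappa$ and $m_2\le\lambda$. If $3\in J$, then $1-\theta D\le\lambda$, so $m_3\le\lambda^2$. It follows that

$$R\ge(\lambda k_2-y_2)+(\lambda k_3-y_3)\ge(1-\lambda)y_3.$$

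For $\nu=y_2/\kappa+y_3$ we therefore have

$$0\le\lambda(G-\nu)=R+(1-\lambda)y_3\le2R.\tag{14}$$

*Step 2: the random play.* Put $\bar k_j=\lceil k_j\rceil$ and $h=4\sqrt\ell/\rho$. For $j\in J$, put $t_j=\bar k_jm_j+h$. Experts $1,\ldots,N-1$ are *candidates*, each with its own independent sequence of coin tosses. Expert $N$ is the *reserve*. Phase $j\in\{2,3\}$ is omitted if $j\notin J$.

1. Each candidate in turn makes fair steps until its PnL is $\bar k_1$ or its drawdown is $s$. It passes the phase in the first case.

2. Nature plays a Poisson number of rounds, with mean $Nt_2/\kappa$. A round is a squeeze followed by a gift to a uniformly drawn expert. A candidate passes if it receives at least $\bar k_2$ gifts.

3. The candidates that passed Phase 1 are at their high-water marks, and we call them *running*. A running candidate passes, and stops running, once its high-water mark has risen by $\bar k_3$ in this phase. To *release* a running candidate is to let it make fair steps until its drawdown equals $D$ or it passes. Nature first releases every running candidate. It then plays a Poisson number of rounds, with mean $Nt_3$, drawing an expert uniformly in each. If the reserve is drawn, it receives a gift. If a running candidate is drawn, it receives a gift and is released. Otherwise nothing happens.

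4. If no candidate has passed all the phases played, nature completes the reserve.

A candidate that passes all phases has PnL at least $G$ and maximum drawdown at most $D$. The reserve receives only squeezes and gifts, so it can always be completed.

*Step 3: Phase 4 is rarely needed.* By Poisson thinning, the numbers of times the experts are drawn are independent Poisson variables. Their means are $t_2/\kappa$ in Phase 2 and $t_3$ in Phase 3. The candidates therefore succeed independently of each other and of the reserve's PnL.

By the gambler's ruin formula, a walk at its high-water mark sets a new record before reaching drawdown $s$ with probability $s/(s+1)$. Since $\bar k_1>0$ only if $\theta=1/s$, a candidate passes Phase 1 with probability $e^{-b\bar k_1}$.

Represent a candidate's draws in Phase $j$ as the points in $[0,t_j]$ of a Poisson process on $[0,\infty)$. The rate is $1/\kappa$ for $j=2$ and 1 for $j=3$. Passing Phase $j$ is then the event $\tau_j\le t_j$, where $\tau_j$ is a sum of $\bar k_j$ independent copies of the waiting time $\xi_j$ for one record.

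The variable $\xi_2$ is exponential with mean $\kappa$. In Phase 3, a candidate at its high-water mark sets the next record without any gift with probability $1-1/s$. Otherwise it reaches drawdown $D$, after which each gift leads to a record with probability $1/s$. Thus $\xi_3$ is zero with probability $1-1/s$, and is otherwise exponential with mean $s$.

In both cases a direct calculation gives

$$\mathbf E\,e^{-\rho_j(u)\xi_j}=\frac1{1+u}\qquad\text{for }u\text{ near }\theta.\tag{15}$$

We now use the standard exponential change of measure. For $j\in J$, let $\mathbf Q$ reweight each copy of $\xi_j$ by the density $e^{b-\rho\xi_j}$. Differentiating (15) gives $\mathbf E_{\mathbf Q}\xi_j=m_j$.

Put $r=\theta/(1+\theta)$, so that $\rho m_2=r$ if $2\in J$ and $\rho m_3=r(1-\theta D)$ if $3\in J$. Under $\mathbf Q$, conditionally on being positive, $\rho\xi_j$ is exponential with mean $r$ for $j=2$ and $sr$ for $j=3$. Let $I_j=b-\rho m_j$. Since $b=-\ln(1-r)\ge r+r^2/2$, we obtain

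$$\rho^2\mathbf E_{\mathbf Q}\xi_2^2=2r^2,\qquad I_2\ge r^2/2,$$

$$\rho^2\mathbf E_{\mathbf Q}\xi_3^2\le2sr^2,\qquad I_3\ge r^2/2+r\theta D\ge sr^2/2.$$

In either case $\rho^2\,\mathrm{Var}_{\mathbf Q}\,\xi_j\le4I_j$.

Set $I_1=b$. Summing over $j\in\{1\}\cup J$, we have $\sum_jk_jI_j=Gb-\rho y=\Lambda$. Each $I_j$ lies in $[0,1]$, so $\sum_j\bar k_jI_j\le\Lambda+3\le\ell$. Hence $\mathrm{Var}_{\mathbf Q}\,\tau_j\le4\ell/\rho^2=h^2/4$. By Chebyshev's inequality, $|\tau_j-\bar k_jm_j|\le h$ with $\mathbf Q$-probability at least $3/4$. Therefore

$$\mathbf P(\tau_j\le t_j)=\mathbf E_{\mathbf Q}\bigl[e^{\rho\tau_j-b\bar k_j};\ \tau_j\le t_j\bigr]\ge\tfrac34\exp\bigl(-\bar k_jI_j-4\sqrt\ell\bigr).$$

Each candidate thus passes all phases with probability at least

$$p=\tfrac12\exp\bigl(-\Lambda-3-8\sqrt\ell\bigr)=\frac{e^{\sqrt\ell-3}}{2N}.$$

The reserve has to be completed with probability at most $e^{-(N-1)p}$. For large $\ell$ this is at most $1/N$.

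*Step 4: the learner's expected PnL.* The learner's weights are fixed before each draw. The gift in a round therefore gives it, in expectation, at most $(1+\epsilon)\kappa/N$ in Phase 2 and at most $1/N$ in Phase 3. Phase $j\in J$ contributes at most $(1+\epsilon)t_j$, and $t_j\le y_j+\lambda+h$.

The reserve's PnL $Z$ before Phase 4 is Poisson with mean at least $\nu$. Comparing it with a Poisson variable of mean $\nu\le G$, and using (13) and (14), gives

$$\lambda\,\mathbf E(G-Z)^+\le\lambda(G-\nu)+\lambda\sqrt\nu\le3R.$$

Since $Z$ is independent of the candidates' success, the total expected PnL is at most

$$(1+\epsilon)\bigl(y+2\lambda+2h+3R/N\bigr).$$

By (13), $\lambda+h\le(1+4\sqrt\ell)R/\Lambda$. Letting $\epsilon\to0$ proves (12).

If $y=0$, then $G\ln(1+1/s)\le\Lambda$ and $R=\lambda G$. Play only Phases 1 and 4, with $\bar k_1=G$. Each candidate passes with probability at least $e^{-\Lambda}\ge p$. The expected PnL is then at most $(1+\epsilon)R/N$, so (12) holds again.

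*Step 5: small pools.* Duplicating experts shows that $V_N$ is non-increasing in $N$. Also $R(G,D,\ln N)\le\max\{1,\ln N\}R(G,D,1)$ by Lemma 2(a). To cover every bounded range of $N\ge2$, it is enough to prove

$$R(G,D,1)=O(S),\qquad\text{where }S=\lambda G-V_2(G,D).$$

We use three plays with two experts, letting $\epsilon\to0$ in each.

First, let expert 1 play Phase 1 with target $\min\{G,s\}$. It passes with probability at least $1/e$. Complete expert 1 if it passes, and expert 2 otherwise. This gives

$$S\ge\lambda\min\{G,s\}/e.\tag{16}$$

For the other two plays, fix $j\in\{2,3\}$ and an integer $1\le k\le G$. Make both experts candidates and run Phase $j$ alone, with target $k$ and no time limit, until one of them passes. Then complete that expert. Let $\tau$ and $\tau'$ be their independent passage times. By Wald's identity, the learner's expected gain in the phase is at most $1+\epsilon$ times

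$$\mathbf E\min\{\tau,\tau'\}=\mathbf E\tau-\tfrac12\mathbf E|X|,\qquad X=\tau-\tau'.$$

For $j=3$ we have $\mathbf E\tau=k$. The variable $X$ is a sum of $k$ independent symmetric terms, each with variance in $[2s,4s]$ and fourth moment at most $48s^3$. If $k\ge s$, then $\mathbf EX^4\le96k^2s^2$, and Hölder's inequality gives

$$\tfrac12\mathbf E|X|\ge\frac{(\mathbf EX^2)^{3/2}}{2(\mathbf EX^4)^{1/2}}\ge\frac{\sqrt{ks}}7.$$

Hence $S\ge\sqrt{ks}/7-(1-\lambda)k$. Put $x=s/(196(1-\lambda)^2)$, with $x=\infty$ if $\lambda=1$. Then

$$S\ge\sqrt{ks}/14\qquad\text{for every integer }k\text{ with }s\le k\le\min\{G,x\}.\tag{17}$$

For $j=2$, the waiting time is distributed as $\kappa$ times the waiting time for $j=3$ with $s=1$. Taking $k=G$ gives

$$S\ge\lambda\sqrt G/7\qquad\text{if }\kappa\le1.\tag{18}$$

It remains to compare these bounds with $R(G,D,1)$.

- If $G\le s$, then $R(G,D,1)\le\lambda G\le eS$ by (16).
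- If $s<G\le x$, then $R(G,D,1)\le2\sqrt{sG}\le28S$ by Lemma 2(b) and (17).
- If $G>\max\{s,x\}$, then $\lambda=\kappa<1$. Applying (6) with $\theta=\min\{G^{-1/2},(1-\lambda)/s\}$ gives $R(G,D,1)\le\frac32\lambda\sqrt G+14\lambda\sqrt{xs}$. The first term is $O(S)$ by (18). The second is $O(S)$ by (16) if $x\le s$, and by (17) with $k=\lfloor x\rfloor$ if $x>s$.

Choosing $c_2$ large enough and then $c_1$ small enough completes the proof. ■

**Proof** [of Proposition 9]

Let the expert make fair steps forever. The learner's PnL is a martingale bounded below by $-\Delta$, so it converges almost surely.

Let $T_j$ be the first time the expert's drawdown equals $2^j$. These times are almost surely finite. For $j\ge2$, let $A_j$ be the event that the high-water mark rises by at least $r_j=\lceil2^j\ln j\rceil$ between $T_{j-1}$ and $T_j$. By the strong Markov property these events are independent, and

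$$\mathbf P(A_j)=\tfrac12(1+2^{-j})^{-r_j}\ge\frac1{2ej}.$$

By the second Borel–Cantelli lemma, infinitely many of them occur almost surely. At the time $T$ when the rise in $A_j$ is achieved, $G_T^1\ge2^j\ln j$ and $2^{j-1}<D_T^1+1\le2^j$. Hence $G_T^1/(D_T^1+1)\ge\ln j\ge\ln\ln(D_T^1+1)$. ■

**Proof** [of Proposition 10]

Consider histories on which expert 2 always gains zero. Suppose that on one of them the learner's drawdown exceeds $k$. Continue that history with $G$ gifts to expert 2. This expert then has $C=G$, while $\mathrm{Calmar}_T(\mathcal L)\le(G+O(1))/k$. The claim follows for large $G$.

Otherwise, the learner restricted to these histories is $k$-safe in the game with expert 1 alone. Take $\Delta=k$ and $D=k^2$, so that $\lambda<1/k$. Complete expert 1 in that game, with $\epsilon$ so small that the learner's PnL is at most $G/k$. Then give both experts the gain $-1$ for $k^2$ steps.

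The learner's weights sum to 1, so its maximum drawdown is at least $k^2$ and its Calmar ratio is at most $G/k^3$. Expert 1 has maximum drawdown $k^2$ and $C=(G-k^2)/(k^2+1)$. For large $G$, we have $G/k^3\le2C/k$. ■
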